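# Minimax-Optimal Distributed Accelerated Stochastic Gradient Methods for a Common Objective on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a group of agents can minimize a common smooth convex objective from stochastic gradients of bounded variance, for every pattern of communication. The pattern may be asynchronous, directed or time-varying, provided it does not depend on the data; message size is unrestricted. The answer is governed by a combinatorial quantity that we call the batch depth. It gives the minimax error up to absolute constants in the convex case. In the strongly convex case, with condition number $\kappa\ge81$, it does so up to constant factors in the error, in $\kappa$ and in the noise level. The upper bounds come from an accelerated method in which no agent waits. The lower bounds hold for all randomized algorithms in sufficiently high dimension.

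On a fixed graph we obtain the optimal number of rounds at every node, with no logarithmic gap. In particular, the optimal deterministic complexity and the centralized variance term cannot in general be attained together: on bounded-degree expanders with $N$ nodes, noise forces an additional $\sqrt\kappa\log^2N$ rounds. On vertex-transitive graphs we extend the upper bound to different local objectives. This extension is tight when the spectral gap is bounded away from zero.

## 1. Introduction

Sensor arrays, fleets of devices and computing clusters all produce data at many places and can exchange information only over certain links. We model such a system by a connected undirected graph $\mathcal G$ with $N$ agents, who solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x).\tag{1}$$

Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$. The minimizer $x_*$ satisfies $\|x_*\|\le D$. Agent $i$ sees $f_i$ only through a noisy oracle.

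**Assumption 1.** A call at $x$ returns $\tilde\nabla f_i(x,w)$, where $w$ is drawn afresh and independently at each call. For some $\sigma>0$ and all $x$,
$$\mathbb E\,\tilde\nabla f_i(x,w)=\nabla f_i(x),\qquad \mathbb E\|\tilde\nabla f_i(x,w)-\nabla f_i(x)\|^2\le\sigma^2 .$$

Fallah et al. (2019) analyzed the distributed accelerated stochastic gradient method (D-ASG) and a multistage variant (D-MASG) in this setting. They split the error into a bias term, a variance term and a network effect. The first two can be compared with centralized lower bounds. This leaves open how much of the network effect is unavoidable. They also asked how momentum should be used when the agents are not synchronized.

Without noise, the worst case over networks is understood. Let $1-\gamma$ be the spectral gap of the mixing matrix and $\chi=1/(1-\gamma)$. Then order $\sqrt{\kappa\chi}\log(1/\varepsilon)$ rounds are optimal (Scaman et al., 2017; Kovalev et al., 2020). Adding the statistical limit gives the usual benchmark for mean squared error $\varepsilon$ (see Yuan et al., 2022):

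$$\sqrt{\kappa\chi}\,\log\frac{D^2}{\varepsilon}+\frac{\sigma^2}{\mu^2N\varepsilon}.\tag{2}$$

Sun and Yuan (2026) attain a bound of this form up to logarithmic factors; see also Kluger et al. (2026). The lower bound behind the first term places different functions at distant nodes of a specially chosen graph. It does not describe a given graph, nor the interaction between noise and network. That interaction is isolated by the following condition, which holds when all agents sample from one distribution.

**Assumption 2.** $f_1=\dots=f_N=f$.

Under Assumption 2, Woodworth et al. (2018) described a parallel method by the dependency graph of its oracle calls. Their lower bounds use the depth and size of that graph and are not tight in general. Woodworth et al. (2021) solved the case of intermittent communication up to a factor $\log^2N$, which they conjectured to be removable. For nonconvex objectives and zero-respecting methods, Tyurin and Richtárik (2024) treated fixed networks up to a factor $\log N$. They also gave accelerated upper bounds for convex objectives.

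| Work | Objectives | Communication | Gap to lower bound |
|---|---|---|---|
| Woodworth et al. (2021) | common, convex | intermittent | $\log^2N$ |
| Tyurin and Richtárik (2024) | common, nonconvex | fixed network | $\log N$ |
| Sun and Yuan (2026) | different, strongly convex | worst graph for given $\chi$ | logarithmic |
| Theorem 4 | common, convex | every schedule | constant |
| Theorem 5 | common, strongly convex | every schedule | constants in error, $\kappa$, $\sigma$ |
| Theorem 6 | common minimizer, strongly convex | every graph and node | constant in rounds |
| Theorem 9 | different, strongly convex | vertex-transitive graphs | constant in rounds if $\chi=\mathcal O(1)$ |

*Table 1: Summary. Our lower bounds need high dimension, and $\kappa\ge81$ in the strongly convex case.*

**Contributions.** First, under Assumption 2 we characterize the minimax error for every dependency graph. The optimal method is a form of D-ASG in which an agent advances whenever it has heard of enough gradient steps. The conjecture of Woodworth et al. (2021) follows as a special case.

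Second, on a fixed graph we express the optimal number of rounds as a shortest-path problem involving the sizes of balls. On vertex-transitive graphs and at high accuracy, it splits into a bias term, a variance term and an explicit network term. The network term is present even though all agents have the same objective, and it shows that (2) is not attainable in general.

Third, on vertex-transitive graphs we show that different objectives cost at most an additive $\mathcal O(\sqrt{\kappa\chi}\log(D^2/\varepsilon))$ rounds, when $D$ also bounds the local gradients at $x_*$ as in Theorem 9.

**Other related work.** The time needed to reach linear speedup has been studied for particular methods, for example by Pu et al. (2022). Our upper bounds build on accelerated stochastic approximation (Lan, 2012) and restarts (Aybat et al., 2019). Collecting a minibatch from a ball, and the gathering time of Section 3, follow Tyurin and Richtárik (2024).

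The lower bound borrows several devices: a maximum of shifted linear functions (Nemirovski, 1994), dual smoothing (Nesterov, 2005), random rotation with radial squashing (Carmon et al., 2020), and random masking of gradient entries (Arjevani et al., 2023; Woodworth et al., 2021). Requiring several coordinates before progress can be made appears in a nonconvex construction of Tyurin (2025). The new ingredient is a *convex* chain that advances only after half of a wide block has been found, and whose gradients shrink geometrically along the chain.

**Notation.** $\mathcal S_{\mu,L}$ is the class of $\mu$-strongly convex, $L$-smooth functions. The letters $c,C$ and the symbols $\mathcal O,\Theta$ involve only absolute constants. $B(u,t)$ is the set of nodes within graph distance $t$ of $u$. We set
$$\varepsilon_j=2^{-j}D^2,\qquad b=\frac{\sigma^2}{\mu^2\sqrt\kappa\,D^2}.$$

## 2. Accelerated Stochastic Gradient on Arbitrary Schedules

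Assumptions 1 and 2 hold throughout this section. Proofs are given in the appendices.

### 2.1 Schedules and batch depth

A *schedule* is a finite nonempty set $\mathcal Q$ of oracle calls with a strict partial order. The relation $q'\prec q$ means that the answer to $q'$ is available when $q$ is made. An algorithm chooses each query as a measurable function of a shared random seed and the available answers. Its output $\hat x$ may use all answers. We represent the output by an extra element $\top$ above all calls.

Delays, unequal speeds, directed links and link failures all define schedules, provided they do not depend on the data. Let
$$\mathcal R(\mathcal Q)=\sup_d\ \inf_{\text{algorithm}}\ \sup_{f,\ \text{oracle}}\mathbb E\|\hat x-x_*\|^2,$$
where $f\in\mathcal S_{\mu,L}$ and $\|x_*\|\le D$. Define $\mathcal R_0(\mathcal Q)$ in the same way for convex $L$-smooth $f$, with error $\mathbb Ef(\hat x)-f(x_*)$.

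Given positive integer batch sizes $m_1,m_2,\dots$, set $\mathcal Q_0=\mathcal Q\cup\{\top\}$ and
$$\mathcal Q_i=\{q:\ q\text{ has at least }m_i\text{ predecessors in }\mathcal Q_{i-1}\}.$$
The *level* of $q$ is the largest $i$ with $q\in\mathcal Q_i$. The *batch depth* is the level of $\top$. When all $m_i=1$, it is the length of the longest chain in $\mathcal Q$.

**Lemma 1.**

(a) The sets $\mathcal Q_i$ are nested and closed upward.

(b) For $i\ge1$, each element of $\mathcal Q_i$ has at least $m_i$ predecessors of level exactly $i-1$.

(c) If $I_m$ is the batch depth for constant batch size $m$, then $I_m$ is nonincreasing in $m$ and $I_{2m}\ge\lfloor I_m/2\rfloor$.

### 2.2 Level-based D-ASG

Let $\theta_1=1$ and define $\theta_r\in(0,1)$ by $(1-\theta_r)/\theta_r^2=1/\theta_{r-1}^2$. This sequence decreases and satisfies $\theta_r\le2/(r+1)$.

> **Algorithm 1.** *Parameters:* stepsize $\alpha$, stage length $n$, batch sizes $(m_i)$. At a call of level $i$:
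>
> 1. If $i=0$, take the state $(x,v)=(0,0)$. Otherwise let $(x,v)$ be the average of $m_i$ proposals issued by predecessors of level $i-1$.
> 2. Put $r=(i\bmod n)+1$. If $r=1$, restart by setting $v=x$.
> 3. Query $g=\tilde\nabla f(y)$ at $y=(1-\theta_r)x+\theta_rv$.
> 4. Issue the proposal $(y-\alpha g,\ v-\alpha g/\theta_r)$.

The proposals in Step 1 exist by Lemma 1(b). Any selection that depends only on the schedule is allowed, and we call the average a *state of level $i$*. An agent reads its level from the messages it has received, so it never waits. The proposals it averages may have been computed at different points.

**Proposition 2.** Let $f$ be convex and $L$-smooth, $\alpha\le1/L$ and $z\in\mathbb R^d$. Consider a stage of $n$ levels with batch size $m$. If every state at its start has $\mathbb E\|x-z\|^2\le\Delta$, then every state at its end satisfies
$$\mathbb Ef(x)-f(z)\le\frac{2\Delta}{\alpha(n+1)^2}+\frac{n\alpha\sigma^2}{m}.$$

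### 2.3 Optimality

The next result is the core of the paper. It shows that no algorithm can get more out of a schedule than its batch depth.

**Proposition 3.** Let $n\ge1$ be an integer with $L\ge68\mu n^2$, and suppose that
$$m_i\le1+\frac{\sigma^2\,2^{i/n}}{512\,\mu^2nD^2}\qquad\text{for all }i.\tag{3}$$
Let $I$ be the batch depth of $\mathcal Q$. For $d$ larger than a polynomial in $|\mathcal Q|$, $n$ and $\mu D/\sigma$, there is a random instance with $f\in\mathcal S_{\mu,L}$ and $\|x_*\|\le D$ on which every algorithm has
$$\mathbb E\|\hat x-x_*\|^2\ge2^{-I/n}D^2/35 .$$
The law of the instance depends on $\mathcal Q$ only through $I$ and $|\mathcal Q|$.

**Theorem 4 (convex objectives).** For every schedule, with $n_m=1+I_m$,
$$\mathcal R_0(\mathcal Q)=\Theta\left(\inf_{m\ge1}\left\{\frac{LD^2}{n_m^2}+\frac{\sigma D}{\sqrt{m\,n_m}}\right\}\right).$$
Moreover, for each $m$, $\mathcal R_0(\mathcal Q)$ is at least $c$ times the smaller of the two terms.

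For example, let $N$ agents make $K$ calls each in each of $R$ rounds, sharing everything between rounds. Then $I_K=R$, so
$$\mathcal R_0\ge c\min\left\{\frac{LD^2}{R^2},\ \frac{\sigma D}{\sqrt{KR}}\right\}.$$
This is the communication term in the lower bound of Woodworth et al. (2021), without its factor $\log^{-2}N$.

For strongly convex objectives we use several stages. Give batch size $\lceil2^j\beta\rceil$ to the $n$ levels of stage $j=1,2,\dots$. If the resulting batch depth is $I$, let $S(n,\beta)=\lfloor I/n\rfloor$ be the number of completed stages.

**Theorem 5 (strongly convex objectives).** For every schedule and $\kappa\ge81$,
$$\frac{D^2}{70}\,2^{-S(\lfloor\sqrt\kappa/9\rfloor,\ b/128)}\ \le\ \mathcal R(\mathcal Q)\ \le\ D^2\,2^{-S(\lceil4\sqrt\kappa\rceil,\ 20b)} .$$
The upper bound is attained by Algorithm 1 with parameters that depend only on $L,\mu,\sigma,D$.

The two exponents are the same function of the schedule, evaluated at arguments that differ by constant factors. In this sense one algorithm is optimal on all schedules at once.

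## 3. Bias, Variance and Network Effects on a Fixed Graph

We return to the graph $\mathcal G$. In each round, every agent makes one call and then exchanges messages with its neighbors. Thus $(u,s)\prec(u',s')$ if and only if $s<s'$ and $\operatorname{dist}(u,u')\le s'-s$. The output of agent $a$ after $k$ rounds uses the predecessors of $(a,k+1)$.

Define the time to gather $m$ samples at $u$ by
$$t_u(m)=\min\{t\in\mathbb N,\ t\ge1:\ t\,|B(u,t)|\ge m\}.$$
It satisfies $t_u(pm)\le p\,t_u(m)$ for positive integers $p$. Let
$$\mathcal T_a(J)=\min_{u_1,\dots,u_J}\ \sum_{j=1}^J\Big[\sqrt\kappa\;t_{u_j}(2^jb)+\operatorname{dist}(u_j,u_{j+1})\Big],\qquad u_{J+1}=a.$$

**Theorem 6.** Let $\kappa\ge81$ and $J\ge7$, and let Assumptions 1 and 2 hold. On every connected graph, the optimal number of rounds for agent $a$ to guarantee $\mathbb E\|\hat x-x_*\|^2\le\varepsilon_J$ in all dimensions is $\Theta(\mathcal T_a(J))$. Algorithm 1 attains it without knowing the graph.

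The same complexity holds if the $f_i$ differ but share their minimizer. It is then attained by a method that knows the graph and sends $\mathcal O(1)$ vectors per edge and round.

On a vertex-transitive graph, $t_u=t$ and $\mathcal T_a=\mathcal T$ do not depend on the node. The random instance of Proposition 3 is then the same for all agents, so the lower bound also holds for the error averaged over agents. Put
$$\Gamma(\mathcal G)=\sum_{j\ge0:\ 2^j\le N\operatorname{diam}(\mathcal G)}t(2^j).$$

**Corollary 7.** In Theorem 6, let $\mathcal G$ be vertex-transitive with $N\ge2$. Suppose $b\le1$ and $2^Jb\ge N\operatorname{diam}(\mathcal G)$. With $\varepsilon=\varepsilon_J$, the optimal number of rounds is
$$\Theta\Big(\underbrace{\sqrt\kappa\log\frac{D^2}\varepsilon}_{\text{bias}}+\underbrace{\frac{\sigma^2}{\mu^2N\varepsilon}}_{\text{variance}}+\underbrace{\sqrt\kappa\,\Gamma(\mathcal G)}_{\text{network}}\Big).$$

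The quantity $\Gamma$ has order $N$ on the ring, $\sqrt N$ on the square torus, $\log^2N$ on the hypercube and $\log N$ on the complete graph.

**Corollary 8.** There is a family of graphs with $\chi=\mathcal O(1)$ and $N\to\infty$ on which the following holds. For $\kappa\ge81$, $b=1$ and $J=\lceil\log_2N\rceil$, every algorithm needs at least $c\sqrt\kappa\log^2N$ rounds to guarantee error $\varepsilon_J$ in all dimensions, even under Assumption 2. For these parameters, (2) is $\mathcal O(\sqrt\kappa\log N)$.

Hence the logarithmic factors separating known algorithms from (2) cannot all be removed.

Finally, we drop Assumption 2. Let $W$ be a symmetric doubly stochastic matrix supported on $\mathcal G$, with second largest eigenvalue modulus $\gamma<1$.

**Theorem 9.** Let $\mathcal G$ be vertex-transitive and let Assumption 1 hold. Suppose $f_i\in\mathcal S_{\mu,L}$, $\|x_*\|\le D$ and $\frac1N\sum_i\|\nabla f_i(x_*)\|^2\le L\mu D^2$. There is an algorithm with $\frac1N\sum_i\mathbb E\|x_i-x_*\|^2\le\varepsilon_J$ after
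$$\mathcal O\big(\mathcal T(J)+\sqrt{\kappa\chi}\,J\big)$$
rounds. If $\chi=\mathcal O(1)$, $\kappa\ge81$ and $J\ge7$, this is optimal up to a constant in high dimension.

## 4. Conclusion

For a common objective and noise of bounded variance, the batch depth determines what a communication pattern can achieve, and a level-based form of D-ASG achieves it. On a fixed graph this identifies the unavoidable network effect.

The lower bounds use nonquadratic objectives, high dimension and noise whose law depends on the query, so narrower classes may be easier. We have not determined the complexity for different local minimizers on general graphs, or the effect of bandwidth limits on general schedules.

## Appendix A. Intermediate Results

### A.1 Proof of Lemma 1

(a) Upward closure follows from transitivity. An element of $\mathcal Q_i$ has a predecessor in $\mathcal Q_{i-1}$, so it lies in $\mathcal Q_{i-1}$.

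(b) Given $q\in\mathcal Q_i$, take a minimal element $q'\preceq q$ of $\mathcal Q_i$. It has $m_i$ predecessors in $\mathcal Q_{i-1}$ and none in $\mathcal Q_i$.

(c) Monotonicity follows by induction on $i$. By (b), an element of $\mathcal Q_{2i}$ for batch size $m$ has $m$ predecessors at each of the levels $2i-1$ and $2i-2$. By induction, it has level at least $i$ for batch size $2m$. ∎

### A.2 Proof of Proposition 2

Define the convex functions
$$V_0(x,v)=\tfrac12\|v-z\|^2,\qquad V_r(x,v)=\frac{\alpha}{\theta_r^2}\big(f(x)-f(z)\big)+\tfrac12\|v-z\|^2 .$$
Let $(x^+,v^+)$ be the proposal computed with the exact gradient $g=\nabla f(y)$. Smoothness and convexity give
$$f(x^+)\le f(y)-\tfrac\alpha2\|g\|^2\le(1-\theta_r)f(x)+\theta_rf(z)+\theta_r\langle g,v-z\rangle-\tfrac\alpha2\|g\|^2 .$$
Subtracting $f(z)$ and multiplying by $\alpha/\theta_r^2$ yields $V_r(x^+,v^+)\le V_{r-1}(x,v)$.

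A state of level $i$ is the average of $m$ exact proposals, minus $(\alpha e,\alpha e/\theta_r)$. Here $e$ is the average noise of $m$ distinct calls of level $i-1$. The states used by these calls depend only on calls of level at most $i-2$. Conditionally on the latter, the $m$ noises are therefore independent and centered, and $\mathbb E\|e\|^2\le\sigma^2/m$.

By smoothness, $e$ increases the expectation of $V_r$ by at most
$$\Big(\frac{L\alpha^3}{2\theta_r^2}+\frac{\alpha^2}{2\theta_r^2}\Big)\frac{\sigma^2}m\le\frac{\alpha^2\sigma^2}{m\theta_n^2}.$$
Apply Jensen's inequality to the average of the exact proposals and iterate. Every state at the end of the stage then has $\mathbb EV_n\le\Delta/2+n\alpha^2\sigma^2/(m\theta_n^2)$. Multiplying by $\theta_n^2/\alpha$ finishes the proof. ∎

## Appendix B. Proofs of Main Results in Section 2

### B.1 Proof of Proposition 3

**Step 1: A convex chain of blocks.** Let $M=I+1+n$ and let $h$ be the smallest even integer with $|\mathcal Q|e^{-h/8}\le1/12$. A vector $y\in\mathbb R^{Mh}$ consists of $M$ blocks $y_i\in\mathbb R^h$, with entries $y_{i,l}$ and means $\bar y_i$. Let $\mathbf c$ be the vector whose entries in block $i$ all equal $c_i>0$, where
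$$hc_i^2=\frac{D^2\,2^{-i/n}}{2n}.$$
Since $1-2^{-s}\ge s/2$ on $[0,1]$,
$$c_i-c_{i+1}\ge\frac{c_i}{4n},\qquad\sum_{j\ge i}c_j\le4nc_i,\qquad\|\mathbf c\|\le D.\tag{4}$$
Put $\lambda=65\mu n^2$ and define
$$Y=\Big\{y:\ 0\le y_{i,l}\le2\bar y_i\ \text{ and }\ \sum_{j\ge i}\bar y_j\le8\mu nc_i\ \text{ for all }i,l\Big\},$$
$$H(z)=\max_{y\in Y}\Big\{\langle y,\mathbf c-z\rangle-\frac{\|y\|^2}{2\lambda}\Big\}.$$
The maximizer $y(z)$ is the projection of $\lambda(\mathbf c-z)$ onto the polytope $Y$. Thus $H$ is convex and $\lambda$-smooth, with $\nabla H(z)=-y(z)$. Every $y\in Y$ satisfies
$$\|y_i\|^2\le2h\bar y_i^2\le64\mu^2nD^2\,2^{-i/n},\qquad\|y\|\le12\mu nD.\tag{5}$$

Call $i$ a *front* of $z$ if block $i$ of $z$ has at least $h/2$ zero entries and all later blocks vanish.

*Claim. If $i$ is a front of $z$, then $y(z)$ vanishes in all blocks after $i$.*

Write $y=y(z)$ and suppose $\bar y_j>0$ for some $j>i$. Choose a set $Z$ of exactly $h/2$ zero entries of $z_i$. Consider the direction that equals $2$ on $Z$, equals $-y_j/\bar y_j$ on block $j$, and is zero elsewhere.

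A small step in this direction stays in $Y$. Indeed, the constraints within a block define a convex cone containing $2\cdot\mathbf 1_Z$, and no tail sum of means increases. The derivative of the maximized function in this direction is at least
$$h\Big(c_i-\frac{2\bar y_i}\lambda\Big)-hc_j\ \ge\ hc_i\Big(\frac1{4n}-\frac{16}{65n}\Big)>0 .$$
This contradicts optimality and proves the claim.

**Step 2: The objective.** Fix a smooth, concave, nondecreasing $\varphi:[0,\infty)\to[0,2]$ that is the identity on $[0,1]$ and is eventually constant. For $\rho>D$ let
$$\Phi(x)=\rho\,\varphi(\|x\|/\rho)\,\frac{x}{\|x\|},\qquad\Phi(0)=0.$$
Then $\|\Phi\|\le2\rho$. The Jacobian $\Phi'$ has norm at most $1$ and, by scaling, is $(C/\rho)$-Lipschitz.

Let $U$ be a uniformly random $d\times Mh$ matrix with orthonormal columns, and set
$$f(x)=H(U^\top\Phi(x))+\mu\|x\|^2 .$$
Choose $\rho$ to be a large constant multiple of $nD$. By (5), for all $y\in Y$,
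$$\big|\big\langle Uy,\ \Phi(x')-\Phi(x)-\Phi'(x)(x'-x)\big\rangle\big|\le\tfrac\mu2\|x'-x\|^2 .$$
So the first-order Taylor remainder of $H(U^\top\Phi(\cdot))$ lies between $-\frac\mu2\|x'-x\|^2$ and $\frac{\lambda+\mu}2\|x'-x\|^2$. Hence $f\in\mathcal S_{\mu,\lambda+3\mu}\subseteq\mathcal S_{\mu,L}$.

Let $z_*=\lambda\mathbf c/(\lambda+2\mu)$. By (4), the vector $\lambda(\mathbf c-z_*)=2\mu z_*$ lies in $Y$, so $y(z_*)=2\mu z_*$. Since $\Phi$ is the identity near $Uz_*$, the minimizer of $f$ is $x_*=Uz_*$, and $\|x_*\|\le D$.

**Step 3: The oracle.** Put $p_0=1/(12|\mathcal Q|)$ and $p_i=1/(4m_i-3)$ for $i\geq 1$. Define $\eta>0$ by $\lambda^2\eta^2Mh=p_0\sigma^2/2$. Each call draws independent Bernoulli variables $\xi_0$ and $\xi_{i,l}$ with means $p_0$ and $p_i$.

Given $x$, let $z=U^\top\Phi(x)$. Obtain $\tilde z$ from $z$ by zeroing all entries of absolute value at most $\eta$. If $\tilde z$ has a front, let $i$ be the smallest one, and obtain $\hat y$ from $y(\tilde z)$ by multiplying each entry $(i,l)$ of that block by $\xi_{i,l}/p_i$. Otherwise let $\hat y=y(\tilde z)$. The oracle returns
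$$2\mu x-\Phi'(x)^\top U\Big[\hat y+\frac{\xi_0}{p_0}\big(y(z)-y(\tilde z)\big)\Big].$$
This is unbiased. By (3) and (5), its variance at every $x$ is at most
$$4(m_i-1)\cdot64\mu^2nD^22^{-i/n}+\frac{\lambda^2\eta^2Mh}{p_0}\le\sigma^2,$$
where the first term is absent if there is no front.

**Step 4: What a call can know.** For a call $q$ of level $i$, let $K_q$ consist of

- all indices in blocks $1,\dots,i$, and
- the indices $(i+1,l)$ for which some predecessor of $q$ in $\mathcal Q_i$ drew $\xi_{i+1,l}=1$.

Let $K_q^+$ also contain the indices $(i+1,l)$ for which $q$ itself drew $\xi_{i+1,l}=1$. By Lemma 1(a), $q'\prec q$ implies $K_{q'}^+\subseteq K_q$.

Since $q\notin\mathcal Q_{i+1}$, it has at most $m_{i+1}-1$ predecessors in $\mathcal Q_i$. Each index of block $i+1$ therefore lies in $K_q$ with probability at most $(m_{i+1}-1)p_{i+1}\le1/4$, independently over $l$. Let $E$ be the event that, for every call, at most $h/2$ of these indices lie in $K_q$. Hoeffding's inequality gives $\mathbb P(E)\ge1-|\mathcal Q|e^{-h/8}\ge11/12$.

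Consider an *ideal run* of the algorithm. In it the $\xi_0$ term is dropped, and at call $q$ the entries of $\tilde z$ outside $K_q$ are also zeroed. Condition on the algorithm's seed and on all Bernoulli variables, and suppose $E$ holds.

At a call of level $i$, the index $i+1$ is a front of the modified $\tilde z$. If it is the smallest front, the claim and the masking show that $\hat y$ is supported in $K_q^+$. If there is a smaller front, $\hat y$ is supported in the first $i$ blocks, and the same conclusion holds. By induction along the order, the query $x_q$ is a function of the columns of $U$ indexed by $K_q$, and its answer is a function of those indexed by $K_q^+$.

Given the columns in $K_q$, any other column is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, its inner product with $\Phi(x_q)$ exceeds $\eta$ in absolute value with probability at most $4\rho^2/(\eta^2(d-Mh))$. Take
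$$d\ge Mh+48\,|\mathcal Q|\,Mh\,\rho^2/\eta^2 .$$
Then the probability that this happens for some call and some column is at most $1/12$. The probability that some call draws $\xi_0=1$ is also at most $1/12$. On $E$ and outside these two events, the real and ideal runs coincide, again by induction along the order.

**Step 5: The error.** Every call has level at most $I$. So on $E$, the ideal output depends only on the columns in blocks $1,\dots,I+1$. Let $x_{\rm tail}$ be the component of $x_*$ in the remaining $n$ blocks. Then
$$\|x_{\rm tail}\|^2\ge\Big(\frac{65}{67}\Big)^2\,\frac{D^2}2\,2^{-(I+1+n)/n}\ge0.117\cdot2^{-I/n}D^2 .$$
Negating the columns in those blocks preserves the law of $U$ and the ideal output, and negates $x_{\rm tail}$. So, given $E$, the ideal output has $\langle\hat x,x_{\rm tail}\rangle\le0$ with probability at least $1/2$. In that case $\|\hat x-x_*\|\ge\|x_{\rm tail}\|$.

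The real output thus satisfies this inequality with probability at least $\frac{11}{24}-\frac2{12}>\frac14$. Since $0.117/4>1/35$, the proof is complete. ∎

### B.2 Proof of Theorem 4

Write $A_m=LD^2/n_m^2$ and $B_m=\sigma D/\sqrt{mn_m}$.

*Upper bound.* If $I_m=0$, the output $0$ has error at most $A_m$. Otherwise apply Proposition 2 with $n=I_m$ and $\alpha=\min\{1/L,\ D\sqrt m/(\sigma n^{3/2})\}$. The error is at most $2A_m+3\sigma D/\sqrt{mI_m}=\mathcal O(A_m+B_m)$.

*Lower bound.* Apply Proposition 3 with constant batch size $m$, with $n=n_m$, and with
$$\mu=\min\Big\{\frac L{68n^2},\ \frac{\sigma}{D\sqrt{512\,nm}}\Big\}.$$
Since $I_m<n$, strong convexity gives $\mathcal R_0\ge\mu D^2/140\ge c\min\{A_m,B_m\}$. For $m=1$, condition (3) always holds, so we may take $\mu=L/(68n^2)$ and obtain $\mathcal R_0\ge cA_1$.

Let $m$ be the smallest integer with $A_m\ge B_m$. It exists because $n_m=1$ for $m>|\mathcal Q|$. If $m=1$, we are done. Otherwise $\mathcal R_0\ge cA_{m-1}$. Lemma 1(c) gives $n_m\ge n_{m-1}/2$, and hence $A_m+B_m\le2A_m\le8A_{m-1}$. ∎

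### B.3 Proof of Theorem 5

Run Algorithm 1 with $\alpha=1/L$, $n=\lceil4\sqrt\kappa\rceil\le5\sqrt\kappa$, and batch size $\lceil20\cdot2^jb\rceil$ in stage $j$. Suppose the states entering stage $j$ have mean squared error at most $\varepsilon_{j-1}$. By Proposition 2, those leaving it have mean squared error at most
$$\frac2\mu\Big(\frac{2L\varepsilon_{j-1}}{16\kappa}+\frac{5\sqrt\kappa\,\sigma^2}{20L\,2^jb}\Big)=\varepsilon_j .$$
Output a state from the end of the last completed stage, which is available by Lemma 1(b).

For the lower bound take $n=\lfloor\sqrt\kappa/9\rfloor$. Level $i$ lies in stage $j=\lceil i/n\rceil$, and
$$\frac{2^jb}{128}\le\frac{\sigma^22^{i/n}}{576\,\mu^2nD^2}.$$
So (3) holds. Apply Proposition 3 and use $I/n\le S(n,b/128)+1$. ∎

## Appendix C. Proofs of Main Results in Section 3

### C.1 Proof of Theorem 6

Let $\tau_i(u)$ be the first round in which the call of agent $u$ has level at least $i$. Then $\tau_0\equiv1$ and $\tau_i(u')\le\tau_i(u)+\operatorname{dist}(u,u')$.

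*Upper bound.* Let $t=t_u(m_i)$. From round $\tau_{i-1}(u)+t$ on, every agent in $B(u,t)$ has level at least $i-1$. In the next $t$ rounds these agents make at least $m_i$ calls, which reach $u$ within $t$ further rounds. Therefore
$$\tau_i(u)\le\tau_{i-1}(u)+3t_u(m_i).$$
Apply this at $u_j$ throughout stage $j$. With the parameters of Appendix B.3, agent $a$ completes $J$ stages within $300\,\mathcal T_a(J)$ rounds.

If the $f_i$ only share their minimizer, let $u_j$ run stage $j$ on the average of the objectives in $B(u_j,t)$, with $t=t_{u_j}(20\cdot2^jb)$. This average lies in $\mathcal S_{\mu,L}$ and is minimized at $x_*$. Each step broadcasts a point along a breadth-first tree, takes $t$ samples at each node, and sums them back to $u_j$. This takes $3t$ rounds and gives variance at most $\sigma^2/(20\cdot2^jb)$. The result of the stage is then sent to $u_{j+1}$. The same error and time bounds follow.

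*Lower bound.* Use $n=\lfloor\sqrt\kappa/9\rfloor\ge\sqrt\kappa/18$ and batch sizes $\lceil2^jb/128\rceil$. Among the predecessors of $(u,\tau_i(u))$ in $\mathcal Q_{i-1}$, let $(u',s')$ be the earliest, and put $t=\tau_i(u)-s'$.

All these predecessors are made within $B(u,t)$ during a period of $t$ rounds. There are at least $m_i$ of them, so $t\ge t_u(m_i)$. Also $t\ge\operatorname{dist}(u,u')$. Hence
$$\tau_i(u)\ge\tau_{i-1}(u')+\tfrac12\big(t_u(m_i)+\operatorname{dist}(u,u')\big).$$

Iterate backward from agent $a$ and level $nJ$. This assigns a node to each level. Among the nodes assigned to stage $j$, choose $u_j$ to minimize $t_u(2^jb)$. The triangle inequality and $t_u(2^jb/128)\ge t_u(2^jb)/128$ give
$$\tau_{nJ}(a)-1\ge\mathcal T_a(J)/4608\qquad\text{for all }J\ge1.$$

With fewer than $\mathcal T_a(J-6)/4608$ rounds, at most $J-7$ stages are completed. By Theorem 5 the minimax error is then at least $\varepsilon_{J-7}/70>\varepsilon_J$. Finally, repeating the last node shows $\mathcal T_a(J'+1)\le3\mathcal T_a(J')$ for $J'\ge1$, so $\mathcal T_a(J-6)\ge3^{-6}\mathcal T_a(J)$. ∎

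### C.2 Proofs of Corollaries 7 and 8

On a vertex-transitive graph, $\mathcal T(J)=\sqrt\kappa\sum_{j\le J}t(2^jb)$. We split the sum into three ranges.

- Terms with $2^jb\le1$ equal $1$.
- Terms with $1<2^jb\le N\operatorname{diam}(\mathcal G)$ sum to $\Theta(\Gamma)$, since $t(m)\le t(2m)\le2t(m)$.
- The remaining terms equal $\lceil2^jb/N\rceil$ and sum to $\mathcal O(2^Jb/N)$.

Every term is at least $1$, and the last is at least $2^Jb/N$. Since $\sqrt\kappa\,2^Jb=\sigma^2/(\mu^2\varepsilon)$, Corollary 7 follows.

For Corollary 8, take the Ramanujan graphs of a fixed degree (Lubotzky et al., 1988), with the lazy random walk as mixing matrix. They are vertex-transitive and have $\chi=\mathcal O(1)$. Bounded degree gives $t|B(u,t)|\le C^t$, so $t(2^j)\ge cj$ and $\mathcal T(J)\ge c\sqrt\kappa J^2$. The second term of (2) is $\sqrt\kappa\,2^J/N\le2\sqrt\kappa$. ∎

### C.3 Proof of Theorem 9

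Equip $(\mathbb R^d)^N$ with the inner product $\frac1N\sum_i\langle x_i,x_i'\rangle$. Let $F(x)=\frac1N\sum_if_i(x_i)$ and $x^*=(x_*,\dots,x_*)$. Then $F\in\mathcal S_{\mu,L}$, and $\nabla F(x^*)$ is orthogonal to the consensus subspace.

**The algorithm.** Put $\delta=1/32$. Chebyshev acceleration (see Scaman et al., 2017) gives a polynomial $A$ in $W$, of degree $\mathcal O(\sqrt\chi)$, that fixes consensus vectors and has norm at most $\delta$ on their orthogonal complement.

Let $t_j=t(2^jb)$ and $N_j=|B(u,t_j)|$. Let $\Pi_j$ be the matrix that averages over balls of radius $t_j$. It is symmetric and doubly stochastic. The matrix $P_j=\Pi_jA$ satisfies $\|P_j\|\le1$ and $\|P_j\|_F^2\le N/N_j$.

Start with $x^0=0$ and $g^1=0$. In stage $j$, run $n=\lceil8\sqrt\kappa\rceil$ sequential steps of Algorithm 1, with $\alpha=1/L$, from $x^{j-1}$ on
$$G_j(x)=F(P_jx)-\langle g^j,P_jx\rangle+\tfrac L2\big(\|x\|^2-\|P_jx\|^2\big).$$
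This function is convex and $L$-smooth. Each estimate of $\nabla F$ uses $1024\,t_j$ samples per agent. Call the result $x^j$. Take one more such estimate $\hat g^j$ of $\nabla F(P_jx^j)$, and set
$$g^{j+1}=Ag^j+(I-A)\hat g^j .$$
The stage takes $\mathcal O(\sqrt\kappa\,(t_j+\sqrt\chi))$ rounds, which sums to the stated bound.

**A basic inequality.** The vector $e^j=\nabla F(x^*)-g^j$ is orthogonal to consensus, and so is $P_j^\top e^j$. Write $u=x^j-x^*$ and let $u_\perp$ be its component orthogonal to consensus. Put
$$s=\|u\|^2-\|P_ju\|^2\ge\tfrac12\|u_\perp\|^2,\qquad \mathcal B=F(P_jx^j)-F(x^*)-\langle\nabla F(x^*),P_ju\rangle .$$
Then $G_j(x^j)-G_j(x^*)=\mathcal B+\langle P_j^\top e^j,u_\perp\rangle+Ls/2$. Young's inequality gives
$$\Psi_j:=\mathcal B+\frac{Ls}4\le G_j(x^j)-G_j(x^*)+\frac2L\|P_j^\top e^j\|^2 .\tag{6}$$
With $\Delta^j=\nabla F(P_jx^j)-\nabla F(x^*)$, strong convexity and smoothness give
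$$\Psi_j\ge\frac\mu4\|x^j-x^*\|^2,\qquad\Psi_j\ge\frac{\|\Delta^j\|^2}{2L}.\tag{7}$$
It therefore suffices to prove $\mathbb E\Psi_j\le\mu\varepsilon_j/4$ by induction on $j$.

**The induction.** If a noise vector has independent centered components of variance at most $\nu^2$, its image under an $N\times N$ matrix $X$ has mean square at most $\nu^2\|X\|_F^2/N$. Also, for $l\le j$,
$$\frac{\sigma^2}{t_lN_j}\le\frac{\sigma^2}{2^lb}=\mu^2\sqrt\kappa\,\varepsilon_l\le L\mu\varepsilon_l.\tag{8}$$
So the gradient estimates of $G_j$ have variance at most $\mu^2\sqrt\kappa\,\varepsilon_j/1024$. The induction hypothesis and (7) give $\mathbb E\|x^{j-1}-x^*\|^2\le\varepsilon_{j-1}$; for $j=1$ this is the assumption $\|x_*\|\le D$. Proposition 2, applied conditionally on the past with $z=x^*$, yields
$$\mathbb E\big[G_j(x^j)-G_j(x^*)\big]\le\frac{\mu\varepsilon_j}{16}+\frac{9\mu\varepsilon_j}{1024}\le\frac{\mu\varepsilon_j}8.\tag{9}$$

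Let $w^l=\hat g^l-\nabla F(P_lx^l)$. Unrolling the update of $g^j$ gives
$$e^j=A^{j-1}e^1-\sum_{l=1}^{j-1}A^{j-1-l}(I-A)(\Delta^l+w^l).$$
Apply $P_j^\top$ and bound each term in root mean square.

- The first term is at most $\delta^j\sqrt{L\mu\varepsilon_0}$, by the assumption on $\nabla f_i(x_*)$.
- The term containing $\Delta^l$ is at most $2\delta^{j-l}\sqrt{L\mu\varepsilon_l}$, by (7) and the induction hypothesis.
- The term containing $w^l$ is at most $2\delta^{j-1-l}\sigma/\sqrt{1024\,t_lN_j}\le2\delta^{j-l}\sqrt{L\mu\varepsilon_l}$, by (8).

Therefore
$$\big(\mathbb E\|P_j^\top e^j\|^2\big)^{1/2}\le4\sqrt{L\mu\varepsilon_j}\sum_{p\ge1}(\sqrt2\,\delta)^p\le\tfrac14\sqrt{L\mu\varepsilon_j}.$$
Together with (6) and (9), this gives $\mathbb E\Psi_j\le\mu\varepsilon_j/4$.

If $\chi=\mathcal O(1)$, then $\sqrt{\kappa\chi}\,J=\mathcal O(\mathcal T(J))$. Optimality follows from Theorem 6 and the remark after it, since common objectives belong to the class considered. ∎
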